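\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\col}{col}

\title{An $N^{-3/2}$ Law for the Worst-Case Delay Margin of Neutrally Stable Multi-Agent Systems with Non-uniform Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much non-uniform communication delay a network of $N$ identical, stabilizable and neutrally stable linear agents can tolerate. Each directed link delays the relative state that it carries. A single static gain must achieve consensus on every fixed weighted directed graph with a spanning tree and in-degrees at most one. Let $\omega>0$ be the highest undamped frequency of an agent. For constant delays we determine the optimal delay margin exactly for every $N$. It is asymptotic to $3\sqrt3\,\pi N^{-3/2}/\omega$, whereas the margin for a uniform constant delay is $2\pi/(N\omega)$. For time-varying delays with no restriction on their rate, the margin is again of order $N^{-3/2}/\omega$, and our bounds differ asymptotically by the factor $3\sqrt3/2$. The proofs rest on a sharp stability theorem for Laplacians with complex weights and on a small-gain estimate that does not depend on the weights.
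\end{abstract}

\section{Introduction}
\label{sec:intro}
Consensus protocols steer a group of agents to a common trajectory using only relative information. This information travels over a network and arrives late. The delay generally depends on the link, on the direction of transmission and on time. A basic design question is how large the delays may be before no feedback gain can guarantee consensus.

For single integrators on undirected graphs, the exact margin is known for a uniform constant delay \cite{olfati}, for non-uniform constant delays that are equal in the two directions of a link, and for a uniform time-varying delay \cite{bliman}. Scalable frequency-domain tests for more general agents are given in \cite{munz}. For high-order agents on directed graphs, Ref.~\cite{wang} uses low-gain feedback to tolerate a uniform constant delay. Its bound depends on the frequencies of the agent and on a sector containing the Laplacian eigenvalues. For $N$ nodes, the smallest such sector is given by the theorem of Dmitriev and Dynkin \cite{dd,agaev}, and this leads to a margin of order $1/N$. Large known delays can be compensated by prediction \cite{zhou}. Ref.~\cite{tegling} shows that high-order consensus can lose stability as a network grows even without delay.

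Much less is known when every directed link has its own delay. Bhusal and Subbarao \cite{bhusal} pose this problem for general linear agents with time-varying delays, and propose a linear matrix inequality (LMI) for a given graph and gain. Other sufficient conditions for heterogeneous delays appear in \cite{jiang,naderi}. The protocol of \cite{bhusal} delays the entire relative state. This is the relevant form for oscillatory agents, since delaying only the neighbor's state destroys the prescribed periodic agreement \cite{barkai}. At an oscillation frequency, non-uniform delays turn the Laplacian into a matrix with complex weights, which the Dmitriev--Dynkin theorem does not cover. Phases of real Laplacians are studied in \cite{qiu}, and spectral consensus criteria for a given complex Laplacian in \cite{complex}. To our knowledge, neither the largest non-uniform delay that can be tolerated on all directed networks nor its dependence on $N$ has been determined.

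This paper makes the following contributions. We consider stabilizable, neutrally stable agents of any order, with highest undamped frequency $\omega>0$. We require one static gain to work on all fixed weighted directed graphs with $N$ nodes, a spanning tree and in-degrees at most one. First, we find the optimal margin for non-uniform constant delays exactly. It equals $2\Phi_N/\omega$ for an explicit angle $\Phi_N\sim\frac{3\sqrt3}{2}\pi N^{-3/2}$. Non-uniformity therefore changes the exponent of $N$, and an analysis with a common delay overestimates the margin by an unbounded factor. Second, we prove that arbitrarily fast variation of the delays costs at most a further constant factor. We do not determine the exact constant in that case. Both lower bounds are attained by an explicit low-gain protocol that uses no knowledge of the graph beyond $N$.

Section~\ref{sec:primer} collects preliminaries and states the problem, and Section~\ref{sec:protocol} introduces the protocol and the margins. Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:results} evaluates the bounds, and Section~\ref{sec:conclusion} concludes. The two main lemmas are proved in the Appendix.

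\section{Preliminaries and Problem Formulation}
\label{sec:primer}
\subsection{Notations}
The imaginary unit is $\ii$, and $\mb v^*$ is the conjugate transpose of $\mb v$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_2$ for the norm of $L^2[0,\infty)$, $\rho(\cdot)$ for the spectral radius and $\otimes$ for the Kronecker product. The vector of ones is $\mb 1$ and the $k$th unit vector is $\mb e_k$. Inequalities between vectors are entrywise.

\subsection{Preliminaries}
A weighted directed graph on $N\ge2$ nodes is given by $\mathcal A=[a_{ij}]$ with $a_{ij}\ge0$ and $a_{ii}=0$. Node $i$ listens to node $j$ if $a_{ij}>0$. The in-degrees are $d_i=\sum_ja_{ij}$, and $\mb L=\mathcal D-\mathcal A$ with $\mathcal D=\operatorname{diag}(d_i)$. Let $\GN$ be the set of such graphs that have a directed spanning tree and satisfy $d_i\le1$ for all $i$. The degree bound is a normalization which each agent can enforce locally. No lower bound is imposed on the nonzero weights.

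The Laplacian with complex weights $c_{ij}$ is the matrix $\mb M$ defined by $(\mb M\mb v)_i=\sum_{j\ne i}c_{ij}(v_i-v_j)$. We call $\mb M$ an \emph{$\epsilon$-Laplacian} if its nonzero weights satisfy $|\arg c_{ij}|\le\epsilon$ and form a graph with a directed spanning tree. Following \cite{bhusal}, put
\[
\mb U=\begin{bmatrix}\mb 1&-\mb I_{N-1}\end{bmatrix},\qquad
\mb W=\begin{bmatrix}\mb 0\tp\\-\mb I_{N-1}\end{bmatrix},\qquad
\bar{\mb M}=\mb U\mb M\mb W .
\]
Since $\mb W\mb U=\mb I-\mb 1\mb e_1\tp$ and $\mb M\mb 1=\mb 0$, we have $\mb U\mb M=\bar{\mb M}\mb U$. Thus the eigenvalues of $\mb M$ are $0$ and those of $\bar{\mb M}$. We use the following known facts.

\begin{lem}[\cite{dd,agaev}]
\label{lem:real}
If $\mb L$ is the Laplacian of a graph with nonnegative weights and a directed spanning tree, every eigenvalue $\lambda$ of $\bar{\mb L}$ satisfies $\re\lambda>0$ and $|\arg\lambda|\le\pi/2-\pi/N$. The directed ring with equal weights attains this angle.
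\end{lem}

\begin{lem}[Matrix-tree theorem, \cite{tutte}]
\label{lem:tree}
For any complex weights, $\det\bar{\mb M}$ is the sum, over all rooted directed spanning trees, of the product of the $N-1$ weights of the tree.
\end{lem}

\subsection{Problem Formulation}
The agents are
\begin{equation}
\dot{\mb x}_i(t)=\mb A\mb x_i(t)+\mb B\mb u_i(t),\qquad \mb x_i\in\R^n,\quad \mb u_i\in\R^m,\quad i=1,\dots,N. \label{eq:agent}
\end{equation}

\begin{assum}
\label{as:agent}
$(\mb A,\mb B)$ is stabilizable and $\mb A$ is neutrally stable. That is, $\mb A$ has no eigenvalue with positive real part, it has at least one eigenvalue on the imaginary axis, and those on the axis are semisimple.
\end{assum}

Let $\omega\ge0$ be the largest number such that $\ii\omega$ is an eigenvalue of $\mb A$. After a real change of coordinates,
\[
\mb A=\begin{bmatrix}\mb S&\mb 0\\ \mb 0&\mb A_s\end{bmatrix},\qquad
\mb B=\begin{bmatrix}\mb B_0\\ \mb B_s\end{bmatrix},\qquad \mb S\tp=-\mb S,\qquad\|\mb S\|=\omega,
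\]
with $\mb A_s$ Hurwitz. Stabilizability means that $\mb B_0\tp\mb v\ne\mb 0$ for every eigenvector $\mb v$ of $\mb S$. The problem is to find the largest delay bound under which these agents can be brought to consensus when the graph and the delays are unknown.

\section{Distributed Control Protocol}
\label{sec:protocol}
We use the protocol of \cite{bhusal}, written with negative feedback:
\begin{equation}
\mb u_i(t)=\mb K\sum_{j}a_{ij}\big[\mb x_j(t-\tau_{ij}(t))-\mb x_i(t-\tau_{ij}(t))\big],\qquad 0\le\tau_{ij}(t)\le h. \label{eq:protocol}
\end{equation}
The delays are measurable, and $\tau_{ij}$ need not equal $\tau_{ji}$.

\begin{defn}
The agents reach consensus if $\mb x_i(t)-\mb x_j(t)\to\mb 0$ for all $i,j$ and all continuous initial functions. The margin $h_N^{\rm v}$ is the supremum of all $h$ for which some $\mb K\in\R^{m\times n}$ gives consensus on every graph in $\GN$ and for all measurable delays with values in $[0,h]$. The margin $h_N^{\rm c}$ is defined in the same way with constant delays.
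\end{defn}

Clearly $h_N^{\rm v}\le h_N^{\rm c}$. Our lower bounds use the gain
\begin{equation}
\mb K=\gamma\begin{bmatrix}\mb B_0\tp e^{\mb Sh/2}&\mb 0\end{bmatrix},\qquad\gamma>0. \label{eq:gain}
\end{equation}
It combines the usual gain for neutrally stable agents \cite{tuna} with low gain and prediction, in the spirit of \cite{wang,zhou}.

For constant delays, let $\mb L(s)$ be the Laplacian with weights $a_{ij}e^{-s\tau_{ij}}$. The consensus error $\mb z=(\mb U\otimes\mb I)\col(\mb x_1,\dots,\mb x_N)$ obeys a linear retarded equation with characteristic function
\begin{equation}
\det\big(s\mb I-\mb I\otimes\mb A+\bar{\mb L}(s)\otimes\mb B\mb K\big)=\prod_{\lambda}\det(s\mb I-\mb A+\lambda\mb B\mb K), \label{eq:char}
\end{equation}
where $\lambda$ runs over the eigenvalues of $\bar{\mb L}(s)$. Consensus holds if and only if \eqref{eq:char} has no zero with $\re s\ge0$ \cite{hale}.

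\section{Main Results}
\label{sec:main}
We first define two constants. For $0<\epsilon<\pi/(4N-6)$, consider the inequalities
\begin{equation}
\cos^{\ell}\Big(\min\Big\{\frac\pi2,\ \frac{2\pi-(2N-\ell)\epsilon}{\ell}\Big\}\Big)<\cos^{\ell-1}(\epsilon)\,\cos\big((2N-2\ell+1)\epsilon\big),\qquad \ell=2,\dots,N. \label{eq:Phi}
\end{equation}
They hold for small $\epsilon$. The left sides are nondecreasing in $\epsilon$, and the right sides are positive and decreasing. Hence the set of $\epsilon$ satisfying all of them is an interval $(0,\Phi_N)$, which defines $\Phi_N\le\pi/(4N-6)$. Next, define $\delta_N\in(0,\pi/2)$ and $\Gamma_N$ by
\begin{equation}
\cos\delta_N=\exp\Big(-\frac{(2\pi-\delta_N)^2}{2(N-1)}\Big),\qquad \Gamma_N=\frac{2(N-1)}{\sin\delta_N}. \label{eq:delta}
\end{equation}
The root $\delta_N$ is unique because the left side decreases from $1$ to $0$ and the right side increases.

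The first lemma is the counterpart of Lemma~\ref{lem:real} when each link has its own phase.

\begin{lem}
\label{lem:phase}
(a) If $0<\epsilon<\Phi_N$ and $\mb M$ is an $N\times N$ $\epsilon$-Laplacian, then all eigenvalues of $\bar{\mb M}$ have positive real part.

(b) If $\epsilon>\Phi_N$, some $N\times N$ $\epsilon$-Laplacian has the eigenvalue $-\ii$.
\end{lem}

The second lemma controls how disturbances at the nodes affect the signals on the links. For a graph in $\GN$, define the nonnegative matrix $\mb T$ by
\begin{equation}
T_{ik}=\sum_ja_{ij}\sup_{\nu\in\R\setminus\{0\}}\big|(\mb e_i-\mb e_j)\tp(\ii\nu\mb I+\mb L)^{-1}\mb e_k\big|. \label{eq:T}
\end{equation}

\begin{lem}
\label{lem:gain}
For every graph in $\GN$ and all $b,b'\ge0$,
\[
\rho\big(b\,\mb T+b'(\mathcal D+\mathcal A)(\mb T+\mb I)\big)\le b\,\Gamma_N+2b'(\Gamma_N+1).
\]
\end{lem}

Both lemmas are proved in the Appendix. They lead to the main theorem.

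\begin{thm}
\label{thm:main}
Let Assumption~\ref{as:agent} hold, and let $N\ge2$ and $h>0$.
\begin{enumerate}
\item[(i)] If $\omega h<2\Phi_N$, there is $\gamma_0>0$ such that the gain \eqref{eq:gain} with $\gamma\le\gamma_0$ gives consensus on every graph in $\GN$, for all constant delays in $[0,h]$.
\item[(ii)] If $\omega h<2\ln(1+1/\Gamma_N)$, the same holds for all measurable time-varying delays in $[0,h]$.
\item[(iii)] If $\omega h>2\Phi_N$, then for every $\mb K$ there are a graph in $\GN$ and constant delays in $[0,h]$ for which consensus fails.
\end{enumerate}
Consequently both margins are infinite if $\omega=0$. If $\omega>0$, then
\[
\frac2\omega\ln\Big(1+\frac1{\Gamma_N}\Big)\le h_N^{\rm v}\le h_N^{\rm c}=\frac{2\Phi_N}{\omega},
\]
and as $N\to\infty$,
\begin{equation}
\frac{2\pi+o(1)}{\omega N^{3/2}}\le h_N^{\rm v}\le h_N^{\rm c}=\frac{3\sqrt3\,\pi+o(1)}{\omega N^{3/2}}. \label{eq:asym}
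\end{equation}
\end{thm}

\begin{proof}
\emph{Part (i).} The constants in the $O(\gamma)$ terms below depend only on $\mb S$, $\mb B_0$ and $h$. Suppose that \eqref{eq:char} has a zero $s$ with $\re s\ge0$. The matrix $\mb A-\lambda\mb B\mb K$ is block triangular and $\mb A_s$ is Hurwitz. Hence there are an eigenvalue $\lambda$ of $\bar{\mb L}(s)$ and a unit vector $\mb v$ with
\begin{equation}
(s\mb I-\mb S)\mb v=-\gamma\lambda\,\mb B_0\mb B_0\tp e^{\mb Sh/2}\mb v. \label{eq:eig}
\end{equation}
The absolute row sums of $\mb L(s)$ are at most $2$, so $|\lambda|\le2$. Since $\mb S$ is normal, it has an eigenvalue $\ii\omega_0$ with $s=\ii\omega_0+O(\gamma)$. Moreover $\mb v=\mb v_0+O(\gamma)$, where $\mb v_0$ is the orthogonal projection of $\mb v$ on the corresponding eigenspace. Multiplying \eqref{eq:eig} by $\mb v_0^*$ gives
\[
s-\ii\omega_0=-\kappa\lambda,\qquad \kappa=\gamma\big(e^{\ii\omega_0h/2}\|\mb B_0\tp\mb v_0\|^2+O(\gamma)\big).
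\]
For small $\gamma$, stabilizability bounds $\|\mb B_0\tp\mb v_0\|$ away from zero. So $\kappa\neq0$, and the nonzero weights of $\kappa\mb L(s)$ have arguments $\omega_0(h/2-\tau_{ij})+O(\gamma)$. Fix $\epsilon\in(\omega h/2,\Phi_N)$. For small $\gamma$, uniformly in the graph and the delays, $\kappa\mb L(s)$ is an $\epsilon$-Laplacian. Lemma~\ref{lem:phase}(a) gives $\re(\kappa\lambda)>0$. Thus $\re s<0$, a contradiction.

\medskip
\emph{Part (ii).} Choose $\Omega>\omega$ such that $b=e^{\Omega h/2}-1$ satisfies $b\,\Gamma_N<1$. Put
\[
C=\|\mb B_0\|^2\Big(h+\frac h2e^{\Omega h/2}+\frac b{\Omega-\omega}\Big),
\]
and let $\gamma$ be so small that
\begin{equation}
b\,\Gamma_N+2\gamma C(\Gamma_N+1)<1. \label{eq:small}
\end{equation}
Let $\bm\xi_i$ be the first block of $\mb x_i$ and let $\mb y_i=\mb B_0\tp\bm\xi_i$. A double subscript on a signal denotes a difference, as in $\bm\xi_{ij}=\bm\xi_j-\bm\xi_i$. Define $\mb w_i$ by writing the closed loop as
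\begin{equation}
\dot{\bm\xi}_i=\mb S\bm\xi_i+\mb B_0\mb u_i,\qquad \mb u_i=\gamma\sum_ja_{ij}\mb y_{ij}+\mb w_i. \label{eq:nominal}
\end{equation}

We first study \eqref{eq:nominal} as a delay-free system with input $\mb w$. Let $\re\lambda>0$. An eigenvalue of $\mb S-\gamma\lambda\mb B_0\mb B_0\tp$ with unit eigenvector $\mb v$ has real part $-\gamma\re\lambda\,\|\mb B_0\tp\mb v\|^2$, which is negative by stabilizability. By Lemma~\ref{lem:real}, the differences $\bm\xi_{ij}$ therefore obey an exponentially stable system.

Away from its poles, $\mb G(\ii\nu)=\mb B_0\tp(\ii\nu\mb I-\mb S)^{-1}\mb B_0$ is skew-Hermitian. In an orthonormal eigenbasis of this matrix, the frequency response from $\mb w_k$ to $\gamma\mb y_{ij}$ is diagonal. An eigenvalue $g\neq0$ contributes the entry $(\mb e_j-\mb e_i)\tp((\gamma g)^{-1}\mb I+\mb L)^{-1}\mb e_k$, where $(\gamma g)^{-1}$ is imaginary. A zero eigenvalue contributes $0$. For zero initial state and $\eta_k=\|\mb w_k\|_2$, Plancherel's theorem gives
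\begin{equation}
\gamma\sum_ja_{ij}\|\mb y_{ij}\|_2\le(\mb T\bm\eta)_i,\qquad \|\mb u_i\|_2\le\big((\mb T+\mb I)\bm\eta\big)_i. \label{eq:io}
\end{equation}
The Fourier transforms satisfy $(\ii\nu\mb I-\mb S)\hat{\bm\xi}_{ij}=\mb B_0\hat{\mb u}_{ij}$. For $|\nu|\le\Omega$, factor $\mb S-\ii\nu\mb I$ out of $\mb S^q-(\ii\nu)^q\mb I$. For $|\nu|>\Omega$, use $\|(\ii\nu\mb I-\mb S)^{-1}\|\le1/(\Omega-\omega)$. This yields, for $q\ge1$,
\begin{equation}
\|\mb B_0\tp\mb S^q\bm\xi_{ij}\|_2\le\Omega^q\|\mb y_{ij}\|_2+\|\mb B_0\|^2\Big(q\Omega^{q-1}+\frac{\Omega^q}{\Omega-\omega}\Big)\|\mb u_{ij}\|_2. \label{eq:band}
\end{equation}

Now consider a solution of the delayed system. For $t\ge h$ and $0\le\tau\le h$,
\[
e^{\mb Sh/2}\bm\xi_{ij}(t-\tau)=e^{\mb S(h/2-\tau)}\bm\xi_{ij}(t)-\int_{t-\tau}^te^{\mb S(h/2-\tau+t-\theta)}\mb B_0\mb u_{ij}(\theta)\,d\theta .
\]
Expanding the first exponential on the right, and using $|h/2-\tau|\le h/2$, we obtain
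\begin{equation}
\|\mb w_i(t)\|\le\gamma\sum_ja_{ij}\Big[\sum_{q\ge1}\frac{(h/2)^q}{q!}\|\mb B_0\tp\mb S^q\bm\xi_{ij}(t)\|+\|\mb B_0\|^2\int_{t-h}^t\|\mb u_{ij}(\theta)\|\,d\theta\Big]. \label{eq:w}
\end{equation}
Fix $t_1>h$ and let $\eta_i$ be the norm of $\mb w_i$ in $L^2[0,t_1]$. On $[0,t_1]$ the solution is the sum of two responses of \eqref{eq:nominal}. One is the free response, whose differences and controls decay exponentially and do not depend on $t_1$. The other is the zero-state response to $\mb w$ truncated at $t_1$, to which \eqref{eq:io} and \eqref{eq:band} apply. Taking $L^2$ norms in \eqref{eq:w} therefore gives
\[
\bm\eta\le\big[b\,\mb T+\gamma C(\mathcal D+\mathcal A)(\mb T+\mb I)\big]\bm\eta+c\,\mb 1,
\]
where $c$ accounts for the free response and the interval $[0,h]$, and does not depend on $t_1$. The matrix in brackets is nonnegative. Its spectral radius is less than one by Lemma~\ref{lem:gain} and \eqref{eq:small}. Hence $\bm\eta$ is bounded independently of $t_1$, and $\mb w\in L^2$. It follows that $\bm\xi_{ij}\to\mb 0$. Then $\mb u_i\to\mb 0$ by \eqref{eq:protocol} and \eqref{eq:gain}, so the second block of each $\mb x_i$ also tends to zero.

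\medskip
\emph{Part (iii).} Choose $\epsilon\in(\Phi_N,\pi)$ and $\vartheta\in(0,\pi/2)$ with $\epsilon+\vartheta\le\omega h/2$. Let $\mb M$ be the matrix of Lemma~\ref{lem:phase}(b) or its complex conjugate. Adding $r\ge0$ to every weight $c_{k1}$, $k\ne1$, gives another $\epsilon$-Laplacian and replaces $\bar{\mb M}$ by $\bar{\mb M}+r\mb I$. Multiply the result by $e^{\ii\theta}$ with $|\theta|\le\vartheta$. We obtain a Laplacian $\mb M'$ with the eigenvalue $e^{\ii\theta}(r\mp\ii)$, whose weights have the form $a_{ij}e^{\ii\phi_{ij}}$ with $a_{ij}\geq0$ and $|\phi_{ij}|\le\omega h/2$. The delays $\tau_{ij}=h/2-\phi_{ij}/\omega$ lie in $[0,h]$ and give $\mb L(\ii\omega)=e^{-\ii\omega h/2}\mb M'$.

Thus there is an arc $J$ of angles, longer than $\pi$, with the following property. Each angle in $J$ is the argument of a nonzero eigenvalue of $\bar{\mb L}(\ii\omega)$, for some graph with a spanning tree and some admissible constant delays.

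By Puiseux's theorem there are an integer $q\ge1$ and a function $s(\zeta)$, analytic near $0$, such that
\[
s(0)=\ii\omega,\qquad\det\big(s(\zeta)\mb I-\mb A+\zeta^q\mb B\mb K\big)=0 .
\]
If $s(\zeta)$ is constant, then $\ii\omega$ is a zero of \eqref{eq:char} for every network, and we are done. Otherwise $s(\zeta)=\ii\omega+c\zeta^p+O(\zeta^{p+1})$ with $c\ne0$ and $p\geq 1$. The condition $\re(c\zeta^p)>0$ holds on half of the unit circle, and $\arg\zeta^q\in J$ holds on more than half. Hence we can choose a graph, delays and $\zeta_0\neq0$ such that $\re(c\zeta_0^p)>0$ and $\zeta_0^q$ is an eigenvalue of $\bar{\mb L}(\ii\omega)$.

As $\mu\downarrow0$, the functions $\zeta\mapsto\det\big(\zeta^q\mb I-\bar{\mb L}(s(\mu\zeta))\big)$ converge locally uniformly to a nonconstant polynomial that vanishes at $\zeta_0$. By Hurwitz's theorem they have zeros $\zeta_\mu\to\zeta_0$. Multiply all weights by $\mu^q$. For small $\mu$ the new graph lies in $\GN$, and $s(\mu\zeta_\mu)$ is a zero of its characteristic function \eqref{eq:char}. Its real part is $\mu^p(\re(c\zeta_0^p)+o(1))>0$, so consensus fails.

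\medskip
\emph{Asymptotics.} Equation \eqref{eq:delta} gives $\delta_N\sim2\pi N^{-1/2}$, and hence $\Gamma_N\sim N^{3/2}/\pi$. To estimate $\Phi_N$, put $\epsilon=cN^{-3/2}$ and $x=\ell/N$, and apply $-N\ln(\cdot)$ to both sides of \eqref{eq:Phi}. Uniformly in $\ell$, the right side becomes $2c^2(1-x)^2+o(1)$. Since $\cos\chi\le e^{-\chi^2/2}$ on $[0,\pi/2]$, the left side becomes at least $(2\pi^2-o(1))/x$. For $\ell=\lfloor N/3\rfloor$ it tends to $6\pi^2$. The maximum of $x(1-x)^2$ on $[0,1]$ is $4/27$, attained at $x=1/3$. So for large $N$, \eqref{eq:Phi} holds if $c^2<27\pi^2/4$ and fails if $c^2>27\pi^2/4$. This proves \eqref{eq:asym}.
\end{proof}

\begin{rem}[Uniform delay]
\label{rem:uniform}
If all links share one constant delay, only the matrices $e^{\ii\phi}\mb L$ with real $\mb L$ occur. The proofs of (i) and (iii), with Lemma~\ref{lem:real} in place of Lemma~\ref{lem:phase}, then give the margin $2\pi/(N\omega)$. This is the sector mechanism of \cite{wang}.
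\end{rem}

\begin{rem}[Dynamic protocols]
The proof of (iii) uses nothing about $\mb A$ and $\mb B\mb K$ except that $\ii\omega$ is an eigenvalue of $\mb A$. It therefore applies when each agent passes the sum in \eqref{eq:protocol} through the same finite-dimensional linear time-invariant compensator, and consensus of the augmented states is required. No such protocol has a margin above $2\Phi_N/\omega$.
\end{rem}

\begin{rem}[Neutral stability]
For single-input agents with $\mb A$ not Hurwitz and $N\ge3$, Assumption~\ref{as:agent} is necessary even without delay; compare \cite{liu}. Indeed, shifting and scaling the ring as in (iii) shows that $\mb A-\lambda\mb B\mb K$ must be Hurwitz for small $\lambda$ on every ray with $0<|\arg\lambda|<\pi/2-\pi/N$. This forces stabilizability and excludes eigenvalues of $\mb A$ with positive real part. The characteristic polynomial is affine in $\lambda$, so an imaginary eigenvalue $s_0$ of multiplicity $q\ge2$ would split into $q$ roots with $(s-s_0)^q\sim c\lambda$, $c\neq0$. On all but at most one ray, one of these roots is unstable.
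\end{rem}

\section{Numerical Results}
\label{sec:results}
Consider the harmonic oscillator
\[
\mb A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\mb B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Here $\omega=1$, and \eqref{eq:gain} reads $\mb K=\gamma\begin{bmatrix}-\sin(h/2)&\cos(h/2)\end{bmatrix}$. Table~\ref{tab} lists rounded values of the formulas in Theorem~\ref{thm:main} and Remark~\ref{rem:uniform}.

\begin{table}[h]
\centering
\begin{tabular}{r|ccc}
$N$&uniform constant delay&$h_N^{\rm c}$&lower bound on $h_N^{\rm v}$\\\hline
3&2.09&1.05&0.446\\
10&0.628&0.185&0.105\\
100&0.0628&0.0125&0.00535\\
1000&0.00628&0.000479&0.000191
\end{tabular}
\caption{Delay margins for $\omega=1$.}
\label{tab}
\end{table}

For $N=3$ and $N=10$ we have $\Phi_N=\pi/(4N-6)$, and the extremal graph in Lemma~\ref{lem:phase}(b) is a two-way chain attached to a leader. For large $N$ it is a one-way ring of about $N/3$ agents, closed through a two-way chain formed by the others. This explains the exponent. The chain accumulates the differences between its forward and backward delays into a phase of order $N\omega h$, while the ring tolerates only a phase of order $N^{-1/2}$ on a single link.

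\section{Conclusion}
\label{sec:conclusion}
We have determined the optimal margin for non-uniform constant delays when one gain must serve $N$ stabilizable, neutrally stable agents on all graphs in $\GN$. For oscillatory agents it is of order $N^{-3/2}$, compared with $N^{-1}$ for a uniform constant delay. Time-varying delays lead to the same order, with no condition on their derivatives. These are worst-case margins, and a particular graph may tolerate more. Whether $h_N^{\rm v}/h_N^{\rm c}\to1$ remains open.

\section*{Appendix}
\subsection*{An inequality at a vertex}
The idea of studying the convex hull of the entries of an eigenvector is due to Dmitriev and Dynkin \cite{dd}. Let $Z\subset\mathbb C$ be a finite set with at least two points, and let
\[
H(\theta)=\max_{z\in Z}\re(ze^{-\ii\theta}).
\]
For a vertex $v$ of the convex hull of $Z$, the angles at which $v$ attains the maximum form, modulo $2\pi$, a closed interval of length in $(0,\pi]$. We call it the \emph{normal interval} of $v$. These intervals tile the circle.

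\begin{lem}
\label{lem:vertex}
Let $\epsilon\ge0$, and let the vertex $v$ have normal interval $[\alpha,\beta]$ with $\beta-\alpha>2\epsilon$. Suppose that $\ii v=\sum_jc_j(z_j-v)$, where $z_j\in Z$ and the nonzero $c_j$ satisfy $|\arg c_j|\le\epsilon$. Put $\chi=\beta-\epsilon-\alpha$.
\begin{enumerate}
\item[(a)] If $H(\alpha)>0$, then $H(\beta-\epsilon)>0$, $\chi<\pi/2$ and $H(\alpha)\le H(\beta-\epsilon)\cos\chi$.
\item[(b)] For $0\le\Theta\le\pi$, we have $H(\beta-\epsilon+\Theta)\ge H(\beta-\epsilon)\cos\Theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f(\theta)=\re(ve^{-\ii\theta})$. Then $f\le H$, with equality on $[\alpha,\beta]$, and
\begin{equation}
f(\theta\pm t)=f(\theta)\cos t\pm f'(\theta)\sin t. \label{eq:sin}
\end{equation}
If $\theta\in[\alpha+\epsilon,\beta-\epsilon]$, then $\theta-\arg c_j\in[\alpha,\beta]$, so $\re(c_j(z_j-v)e^{-\ii\theta})\le0$. Summing over $j$ gives $f'(\theta)=-\re(\ii ve^{-\ii\theta})\ge0$ on this interval. Now \eqref{eq:sin} at $\theta=\beta-\epsilon$ proves (b), and it also gives $f(\alpha)\le f(\beta-\epsilon)\cos\chi$. At $\theta=\alpha+\epsilon$ it gives $f(\alpha)\le f(\alpha+\epsilon)\cos\epsilon$, where $\epsilon<\pi/2$. So $f(\alpha)>0$ implies $f(\beta-\epsilon)\ge f(\alpha+\epsilon)>0$, and then $\cos\chi>0$.
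\end{proof}

\subsection*{Proof of Lemma \ref{lem:phase}}
\emph{Part (a).} Shrink the arguments of the weights continuously to zero, keeping their moduli. By Lemma~\ref{lem:real} and continuity of eigenvalues, it suffices to show that $\bar{\mb M}$ has no eigenvalue on the imaginary axis for any $\epsilon$-Laplacian $\mb M$. Each nonzero product in Lemma~\ref{lem:tree} has argument at most $(N-1)\epsilon<\pi/2$ in absolute value, and there is at least one. So $\det\bar{\mb M}\ne0$.

After conjugation and positive scaling, it remains to exclude the eigenvalue $-\ii$. A corresponding eigenvector of $\mb M$ is not constant and satisfies
\begin{equation}
\ii v_k=\sum_jc_{kj}(v_j-v_k)\qquad\text{for all }k. \label{eq:rot}
\end{equation}
Let $Z$ be the set of its entries. Call a vertex \emph{sharp} if its normal interval is longer than $2\epsilon$, and let $\ell$ be the number of sharp vertices. Since $\pi+2(N-1)\epsilon<2\pi$, we have $\ell\ge2$. List their normal intervals in increasing order as $[\alpha_k,\beta_k]$, with $\alpha_{\ell+1}=\alpha_1+2\pi$. Let $q_k$ be the number of other vertices between the $k$th sharp vertex and the next, so that $\sum q_k\le N-\ell$. Put
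\[
\chi_k=\beta_k-\epsilon-\alpha_k\in(0,\pi),\qquad \Theta_k=\alpha_{k+1}-\beta_k+\epsilon\in[\epsilon,(2q_k+1)\epsilon].
\]
Then $\sum(\chi_k+\Theta_k)=2\pi$ and $\Theta_k\le(2N-3)\epsilon<\pi/2$.

Consecutive angles in the cyclic list $\alpha_1,\beta_1-\epsilon,\alpha_2,\beta_2-\epsilon,\dots$ differ by less than $\pi$. As $Z$ contains a nonzero point, $H$ is positive at one of them. By Lemma~\ref{lem:vertex}, positivity passes from each angle to the next. Hence $H$ is positive at all of them, every $\chi_k$ is less than $\pi/2$, and
\[
H(\alpha_k)\cos\Theta_k\le H(\alpha_{k+1})\cos\chi_k .
\]
Multiplying over $k$ gives
\begin{equation}
\prod_k\cos\Theta_k\le\prod_k\cos\chi_k. \label{eq:prod}
\end{equation}
The mean of the $\chi_k$ is at least $(2\pi-(2N-\ell)\epsilon)/\ell>0$. Since $\ln\cos$ is concave and decreasing on $[0,\pi/2)$, the right side of \eqref{eq:prod} is at most the left side of \eqref{eq:Phi}. On the other hand,
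\[
\cos(\epsilon+x)\cos(\epsilon+y)-\cos\epsilon\,\cos(\epsilon+x+y)=\sin x\sin y\ge0\qquad(0\le x,y\le\pi).
\]
Applying this repeatedly to the numbers $\Theta_k-\epsilon$, whose sum is at most $2(N-\ell)\epsilon$, shows that the left side of \eqref{eq:prod} is at least the right side of \eqref{eq:Phi}. This contradicts \eqref{eq:Phi}.

\medskip
\emph{Part (b).} Write $\Phi=\Phi_N$. We first solve \eqref{eq:rot} on a graph with $\ell\le N$ nodes. It will have $v_1\ne v_2$ and $\arg c_{12}=-(2q+1)\Phi$, where $q=N-\ell$. Its other nonzero weights will have argument $-\Phi$.

If $\Phi=\pi/(4N-6)$, take $\ell=2$, $v_1=1$, $v_2=0$, $c_{12}=-\ii$ and $c_{21}=0$.

Otherwise equality holds in \eqref{eq:Phi} at $\epsilon=\Phi$ for some $\ell$, and $\chi=(2\pi-(2N-\ell)\Phi)/\ell$ lies in $(0,\pi/2)$. Put $\Theta_1=(2q+1)\Phi$ and $\Theta_k=\Phi$ for $2\le k\le\ell$. Take the directed ring with indices modulo $\ell$ and weights
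\[
c_{k,k+1}=\frac{e^{-\ii\Theta_k}}{\sin\Theta_k+\cos\Theta_k\tan\chi}.
\]
Then \eqref{eq:rot} reads
\[
v_{k+1}=e^{\ii(\Theta_k+\chi)}\frac{\cos\Theta_k}{\cos\chi}\,v_k .
\]
The product of these $\ell$ factors is $1$, so a solution with $v_1=1$ exists. It has $v_2\neq v_1$ by \eqref{eq:rot}.

If $q=0$ we are done. Otherwise we replace the link $c_{12}$ by a two-way chain of $q$ new nodes. Number the chain $0,\dots,q+1$, its ends being the old nodes $1$ and $2$. For $r>1$ put $g=re^{2\ii\Phi}$ and $G=1+g+\dots+g^q\neq0$. Assign the values
\[
y_0=v_1,\qquad y_{k+1}-y_k=g^k(v_2-v_1)/G\quad(0\le k\le q),
\]
so that $y_{q+1}=v_2$. Let chain node $0$ listen to chain node $1$ with weight $c_{12}G$. Its equation \eqref{eq:rot} is unchanged. The argument of this weight tends to $-\Phi$ as $r\to\infty$, so we can fix $r$ such that it lies in $[-\epsilon,\epsilon]$. For $1\le k\le q$, let chain node $k$ listen to $k-1$ and $k+1$ with the respective weights
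\[
Qre^{\ii\Phi},\qquad Qe^{-\ii\Phi}+\frac{\ii y_k}{y_{k+1}-y_k}.
\]
The terms containing $Q$ cancel in \eqref{eq:rot}, so \eqref{eq:rot} holds at the new nodes. For large $Q>0$ these weights are nonzero and have arguments in $[-\epsilon,\epsilon]$. The resulting graph has $N$ nodes and a spanning tree rooted at the old node $2$. \qed

\subsection*{Proof of Lemma \ref{lem:gain}}
We have $(\mb e_i-\mb e_j)\tp(\ii\nu\mb I+\mb L)^{-1}=(\mb e_i-\mb e_j)\tp\mb W(\ii\nu\mb I+\bar{\mb L})^{-1}\mb U$, and $-\bar{\mb L}$ is Hurwitz. Hence $\mb T$ is finite and depends continuously on the graph in $\GN$. Strongly connected graphs are dense in $\GN$ and the spectral radius is continuous, so we may assume strong connectivity.

Let $\mb p$ be a positive vector with $\mb p\tp\mb L=\mb 0$. Put $\mb P=\operatorname{diag}(p_i)$, $F_{ij}=p_ia_{ij}$ and $\bm\Lambda=\mb P\mb L$. The rows and columns of $\bm\Lambda$ sum to zero, so its symmetric part is
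\[
\bm\Lambda_s=\tfrac12\sum_{i,j}F_{ij}(\mb e_i-\mb e_j)(\mb e_i-\mb e_j)\tp,
\]
with kernel spanned by $\mb 1$. Let $R_{ij}=(\mb e_i-\mb e_j)\tp\bm\Lambda_s^+(\mb e_i-\mb e_j)$ be the effective resistance, where $\bm\Lambda_s^+$ is the pseudoinverse. Taking the trace of $\bm\Lambda_s\bm\Lambda_s^+$ gives Foster's identity \cite{foster},
\begin{equation}
\sum_{i,j}F_{ij}R_{ij}=2(N-1). \label{eq:foster}
\end{equation}
We claim that for all $i\ne j$, all $k$ and all real $\nu\neq0$,
\begin{equation}
\big|(\mb e_i-\mb e_j)\tp(\ii\nu\mb I+\mb L)^{-1}\mb e_k\big|\le\frac{p_kR_{ij}}{\sin\delta_N}. \label{eq:res}
\end{equation}
Together with \eqref{eq:foster}, this gives $\mb p\tp\mb T\le\Gamma_N\mb p\tp$. Also $\mb p\tp(\mathcal D+\mathcal A)=2\mb p\tp\mathcal D\le2\mb p\tp$. A nonnegative matrix $\mb X$ with $\mb p\tp\mb X\le c\,\mb p\tp$ has $\rho(\mb X)\le c$, so the lemma follows from the claim.

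By conjugation we may take $\nu>0$. Put $\sigma=\ii\nu$ and let $\mb y$ solve
\begin{equation}
(\sigma\mb P+\bm\Lambda\tp)\mb y=\mb e_i-\mb e_j. \label{eq:dipole}
\end{equation}
The left side of \eqref{eq:res} equals $p_k|y_k|$. We bound $|y_k|$ in four steps.

\medskip
\emph{Step 1: the difference $y_i-y_j$.} Multiplying \eqref{eq:dipole} by $\mb y^*$ and taking real parts gives $\mb y^*\bm\Lambda_s\mb y\le|y_i-y_j|$. The Cauchy--Schwarz inequality gives $|y_i-y_j|^2\le R_{ij}\,\mb y^*\bm\Lambda_s\mb y$. Hence
\begin{equation}
|y_i-y_j|\le R_{ij}. \label{eq:diff}
\end{equation}

\emph{Step 2: elimination of the other nodes.} Let $\mathcal I$ be the set of nodes other than $i$ and $j$. For $a\in\{i,j\}$, let $\mb v^a(\sigma)$ be the vector that agrees with $\mb e_a$ on $\{i,j\}$ and satisfies the rows of \eqref{eq:dipole} indexed by $\mathcal I$:
\begin{equation}
\sigma p_kv^a_k=\sum_lF_{lk}(v^a_l-v^a_k),\qquad k\in\mathcal I. \label{eq:harm}
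\end{equation}
The principal submatrix of $-\mb P^{-1}\bm\Lambda\tp$ on $\mathcal I$ has nonnegative off-diagonal entries, and it is Hurwitz by strong connectivity. So $\mb v^a$ is uniquely defined, also at $\sigma=0$, and for $k\in\mathcal I$ the function $v^a_k$ is the Laplace transform of a nonnegative integrable function. In particular $|v^a_k(\sigma)|\le v^a_k(0)$. By uniqueness, $\mb v^i(0)+\mb v^j(0)=\mb 1$ and $\mb y=y_i\mb v^i(\sigma)+y_j\mb v^j(\sigma)$. Therefore
\begin{equation}
|y_k|\le\max\{|y_i|,|y_j|\}\qquad\text{for all }k. \label{eq:max}
\end{equation}
Summing the rows of \eqref{eq:dipole} gives
\begin{equation}
\psi_iy_i+\psi_jy_j=0,\qquad \psi_a=\sigma\mb p\tp\mb v^a(\sigma)=\mb 1\tp(\sigma\mb P+\bm\Lambda\tp)\mb v^a(\sigma). \label{eq:bal}
\end{equation}
Only rows $i$ and $j$ contribute to the last expression, and it vanishes at $\sigma=0$. Subtracting its value there yields
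\begin{equation}
\psi_a=\sigma p_a+\sum_{k\in\mathcal I}(F_{ki}+F_{kj})\big(v^a_k(0)-v^a_k(\sigma)\big). \label{eq:psi}
\end{equation}

\emph{Step 3: a sector containing $\psi_i$ and $\psi_j$.} Let $\Sigma$ be the convex cone consisting of $0$ and the complex numbers with argument in $[\delta_N-\pi/2,\pi/2]$. We show that $v^a_k(0)-v^a_k(\sigma)\in\Sigma$. This is trivial if $v^a_k(0)=0$, since then $v^a_k(\sigma)=0$. For the remaining nodes put $z_k=v^a_k(\sigma)/v^a_k(0)$. There are at most $N-1$ of them, with $|z_k|\le1$ and $z_a=1$. Equation \eqref{eq:harm}, used at $\sigma$ and at $0$, gives
\[
\ii z_k=\sum_{l:\,v^a_l(0)>0}\frac{F_{lk}v^a_l(0)}{\nu p_kv^a_k(0)}\,(z_l-z_k),\qquad k\ne a .
\]
We must show that $1-z_k\in\Sigma$, and may assume that $Z=\{z_k\}$ has at least two points. The point $1$ is a vertex, with a normal interval $[-\chi_0,\theta_0]$ that contains $0$. Lemma~\ref{lem:vertex} applies with $\epsilon=0$ to each of the other $q\le N-2$ vertices. Let $\chi_1,\dots,\chi_q$ be the lengths of their normal intervals.

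We claim that $\theta_0\ge\delta_N$. This is clear if $\theta_0\ge\pi/2$. Otherwise $H(\theta_0)=\cos\theta_0>0$. Applying Lemma~\ref{lem:vertex}(a) to the other vertices in counterclockwise order shows that $H(2\pi-\chi_0)=\cos\chi_0$ is positive, that all $\chi_k<\pi/2$, and that
\[
\cos\theta_0\le\prod_{k=0}^q\cos\chi_k\le\exp\Big(-\frac12\sum_{k=0}^q\chi_k^2\Big)\le\exp\Big(-\frac{(2\pi-\theta_0)^2}{2(N-1)}\Big).
\]
The last step uses $\sum_{k=0}^q\chi_k=2\pi-\theta_0$. By \eqref{eq:delta}, $\theta_0\ge\delta_N$.

It follows that $\re((1-z_k)e^{-\ii\theta})\ge0$ for $\theta=0$ and for $\theta=\delta_N$, which means that $1-z_k\in\Sigma$. All terms of \eqref{eq:psi} thus lie in the pointed cone $\Sigma$, and the first is nonzero. Hence $\psi_i,\psi_j\in\Sigma\setminus\{0\}$.

\medskip
\emph{Step 4: conclusion.} The angle between $\psi_i$ and $\psi_j$ is at most $\pi-\delta_N$. Since $\mb y\ne\mb 0$, \eqref{eq:max} and \eqref{eq:bal} show that $y_i$ and $y_j$ are nonzero and that the angle between them is at least $\delta_N$. Thus
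\[
|y_i-y_j|\ge\sin\delta_N\,\max\{|y_i|,|y_j|\}.
\]
With \eqref{eq:diff} and \eqref{eq:max}, this gives $|y_k|\le R_{ij}/\sin\delta_N$, which is \eqref{eq:res}. \qed

\end{document}
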